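# ARBITRARILY SMALL TRUNCATION ERRORS CAN DESTROY THE Q-SUPERLINEAR CONVERGENCE OF A QP-FREE METHOD ON NONDEGENERATE CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ni's truncated QP-free Newton-type method converges locally two-step Q-quadratically when the Hessians are Lipschitz continuous and the Jacobian uniqueness conditions hold. We determine how far more accurate linear solves can improve this rate when, in addition, the constraint functions are concave. With exact solves the convergence is one-step Q-superlinear, but the Q-order can equal one, even on a linear program. Truncation can destroy this property whenever the tolerance is bounded below in terms of the iteration number and the norms of the right-hand sides, however small the bound is. We construct one strictly convex problem on which, for every such rule and from suitable starting points, the conjugate gradient version of the method doubles the error at every second iteration. A one-sided residual test with a sharp constant restores Q-superlinear convergence.

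## 1. Introduction

We study the local convergence of a method for the problem

$$\text{minimize } f(x)\quad\text{subject to } g_j(x)\ge 0,\quad j\in J=\{1,\dots,m\},\tag{1.1}$$

where $f,g_j:R^n\to R$ are twice continuously differentiable.

The hybrid method of Ni [8] uses a QP-free Newton-type iteration near the solution. Each step solves one symmetric linear system approximately and updates $z=(x,u,t)$, where $u$ is the multiplier vector and $t$ the slack vector. Both are updated through their square roots and so remain nonnegative. The untruncated iteration goes back to Kleinmichel, Richter and Schönefeld [5], [6], for whose work we rely on the account in [8]. See [4] for squared variables in general.

Theorem 3.7 of [8] states that $z_k$ converges two-step Q-quadratically and R-quadratically. To our knowledge this is the best published rate for the iteration in these variables. It is natural to ask whether a stricter truncation rule gives a one-step rate. For the ordinary Newton method at a regular root, relative residuals tending to zero preserve Q-superlinear convergence [3]. That theory applies here to the square roots, but it does not transfer to $z$, because the change of variables is singular at the solution.

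Put $d_k=\|z_k-z^*\|$. Under assumptions A1–A3 below we prove the following local results.

(1) With exact solves, $d_{k+1}\le Cd_{k-1}d_k$, so the convergence is Q-superlinear. The same holds under Ni's rule if the residual in the row of each active constraint $j$ is at most $\theta t_j$, where $\theta<1$. If some constraint is active, shifting one entry of the right-hand side gives Q-quadratic convergence (Theorem 3.2).

(2) No *residual rule* guarantees even Q-linear convergence. This class, defined in Section 2.3, contains Ni's rule and its combination with any positive forcing sequence. The failure occurs on a linear program on which exact solves converge Q-quadratically, even if the test in (1) is imposed with $\theta=1$ (Theorem 4.1).

(3) The failure also occurs with the inner solver of [8], conjugate gradients on the normal equations, started at zero. On a single strictly convex problem, every residual rule has starting points arbitrarily near $z^*$ for which $d_{k+1}\ge 2d_k$ for all even $k$ (Theorem 4.3).

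(4) For exact solves, Q-superlinear convergence is the best possible one-step statement. On a linear program with one variable and two constraints, for every function $\phi(d)=o(d)$, some starting points give $d_{k+1}>\phi(d_k)$ infinitely often (Theorem 5.3).

The closest earlier examples are those of Byrd [2] and Yuan [10] for reduced Hessian methods, and that of Wu, Wang and Hu [9] for the primal iterates of stabilized SQP. We share their basic device: a cancellation makes one iterate unusually accurate, and the cancellation is made to recur. Their examples concern the primal sequence. Here the whole primal-dual sequence is affected, the problems are convex, and in (2) and (3) truncation is the only cause.

Let $L(x,u)=f(x)-\sum_{j\in J}u_jg_j(x)$. Let $(x^*,u^*)$ be a Kuhn-Tucker pair, and put $t^*=g(x^*)$, $z^*=(x^*,u^*,t^*)$ and $I=\{j:g_j(x^*)=0\}$. Norms are Euclidean and arithmetic is exact.

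**Assumption 1 (A1).** The Hessians of $f$ and of all $g_j$ are Lipschitz continuous near $x^*$.

**Assumption 2 (A2).** The Jacobian uniqueness conditions hold: $u_j^*>0$ for $j\in I$, the gradients $\nabla g_j(x^*)$, $j\in I$, are linearly independent, and $\nabla^2_{xx}L(x^*,u^*)$ is positive definite on their orthogonal complement.

**Assumption 3 (A3).** Every $g_j$ is concave.

A1 and A2 are the assumptions of [8]. A3 holds for convex programs and for all linearly constrained problems.

Section 2 recalls the algorithm and defines residual rules. Section 3 proves the one-step rates. Sections 4 and 5 give the lower bounds for truncated and for exact solutions.

## 2. Algorithms

### 2.1 The subproblem and its residual

Fix thresholds as in [8]:

$$0<\epsilon<\tfrac14\min_{j\in I}u_j^*,\qquad 0<\epsilon'<\tfrac14\min_{j\notin I}t_j^*.$$

At a point $z$ with $u,t\ge0$, let $J(z)=\{j:u_j>\epsilon\text{ or }t_j<\epsilon'\}$. The subproblem is $Qp=b$, where

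$$Q=\begin{pmatrix}-\nabla^2_{xx}L(x,u)&A\\A^T&\mathrm{diag}(t_j/u_j)\end{pmatrix},\quad p=\begin{pmatrix}\Delta x\\(q_j)\end{pmatrix},\quad b=\begin{pmatrix}\nabla_xL(x,u)\\-(g_j(x)+t_j)\end{pmatrix}.\tag{2.1}$$

Here $j$ runs through $J(z)$, and $A$ has the columns $\nabla g_j(x)$. The residual of $p$ is $\gamma=Qp-b$. Its entry in the row of constraint $j$ is

$$\gamma_{n+j}=g_j(x)+\nabla g_j(x)^T\Delta x+t_j(1+q_j/u_j).\tag{2.2}$$

The merit function $\Psi$ of [8] is given by

$$2\Psi(z)=\|\nabla_xL(x,u)\|^2+\|t-g(x)\|^2+4u^Tt.$$

### 2.2 The truncated Newton-type method

The following is Algorithm 1 of [8] with a general tolerance $\eta_k$. A superscript $+$ marks the next iterate.

**Algorithm 1**

Step 0: Choose $z_0$ with $u_0,t_0>0$ and put $k=0$.

Step 1: Stop if $\Psi(z_k)=0$.

Step 2: At $z=z_k$ find an *acceptable* $p$, that is, one with $\|\gamma\|<\eta_k$. For $j\notin J(z)$ put $q_j=g_j(x)+\nabla g_j(x)^T\Delta x-t_j$.

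Step 3: Put $x^+=x+\Delta x$ and

$$\begin{aligned}u_j^+&=u_j\Big(1+\frac{q_j}{2u_j}\Big)^2,& t_j^+&=t_j\Big(\frac{q_j}{2u_j}\Big)^2,&&j\in J(z),\\ t_j^+&=t_j\Big(1+\frac{q_j}{2t_j}\Big)^2,& u_j^+&=u_j\Big(\frac{q_j}{2t_j}\Big)^2,&&j\notin J(z).\end{aligned}\tag{2.3}$$

Step 4: Whenever $t_j^+<\epsilon'$ and $u_j^+<\epsilon$, raise $u_j^+$ to $\epsilon$. Put $z_{k+1}=z^+$, increase $k$ and return to Step 1.

Near $z^*$ we have $J(z)=I$, and Step 4 makes no correction.

### 2.3 Truncation rules

**Definition 2.1.** A rule for choosing $\eta_k$ is a *residual rule* if there are nondecreasing functions $\psi_k:(0,\infty)\to(0,\infty)$ such that

$$\psi_k\Big(\min_{i\le k}\|b_i\|\Big)\le\eta_k\le2\Psi(z_k)\tag{2.4}$$

whenever $z_0,\dots,z_k$ lie in a fixed neighbourhood of $z^*$ and $b_0,\dots,b_k$ are nonzero.

**Remarks:** (i) Near $z^*$ we have $t_j\le u_j$ for $j\in I$. Hence $(g_j+t_j)^2\le2(g_j-t_j)^2+8u_jt_j$, and

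$$\|b\|^2\le4\Psi.\tag{2.5}$$

Ni's choice $\eta_k=\min\{(k+1)^{-2},2\Psi(z_k)\}$ is therefore a residual rule.

(ii) The $\psi_k$ may be arbitrarily small. We still have a residual rule if we take the minimum of Ni's tolerance and $\nu_k\|b_k\|$, for any forcing terms $\nu_k>0$. The same is true with $\exp(-1/\Psi(z_k))$ or $\exp(-1/d_k)$ in place of $\nu_k\|b_k\|$.

## 3. Local Convergence Rate

Let $s\in R^m$ collect the variables that vanish at the solution: $s_j=t_j$ for $j\in I$ and $s_j=u_j$ for $j\notin I$. Put

$$d=\|z-z^*\|,\qquad e=d^2+\|s\|.$$

The letter $C$ denotes positive constants that do not depend on the iterate. The first lemma is essentially Theorem 3.7 of [8], in the form we need.

**Lemma 3.1.** *Let A1 and A2 hold. If $z$ is close to $z^*$ and $\|\gamma\|\le2\Psi$, then*

$$e/C\le\Psi\le Ce,\quad |q_j|\le Cd,\quad s_j^+\le Cs_jq_j^2,\quad d^+\le Ce,\quad e^+\le Ce^2.\tag{3.1}$$

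*In particular, a run with $\|\gamma_k\|\le2\Psi(z_k)$ that starts close enough to $z^*$ stays in any prescribed neighbourhood of $z^*$ and converges to $z^*$.*

Proof: Strict complementarity gives $\|s\|/C\le u^Tt\le C\|s\|$. Hence $\|s\|\le C\Psi$ and $\Psi\le Ce$.

By A2, $Q$ has a bounded inverse near $z^*$. By A1 and Taylor's formula, the vector $\bar p=(x^*-x,\,u_I^*-u_I)$ satisfies $Q\bar p-b=O(e)$. Together with (2.5) this gives

$$d\le C(\|\bar p\|+\|t-g(x)\|+\|s\|)\le C(\Psi^{1/2}+d^2),$$

so $e\le C\Psi$.

It also gives $p=\bar p+O(e)$. Thus $x^+-x^*=O(e)$ and

$$q_j=u_j^*-u_j+O(e)\quad(j\in I),\qquad q_j=t_j^*-t_j+O(e)\quad(j\notin I).$$

Since $e\le Cd$, the bounds on $q_j$, $s_j^+$ and $d^+$ follow from these relations and (2.3). Finally, $e^+\le Ce^2+C\|s\|d^2\le Ce^2$. ∎

A step can therefore be slow only if $\|s\|$ is much larger than $d^2$. Concavity limits the extent to which this can happen.

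**Theorem 3.2.** *Let A1–A3 hold, let $z_0$ be close enough to $z^*$, and let $\|\gamma_k\|\le2\Psi(z_k)$ for all $k$. Then the following hold for $k\ge1$.*

*(a) If, for a fixed $\theta\in[0,1)$, every step satisfies*

$$\gamma_{n+j}\le\theta t_j\quad\text{for all }j\in I,\tag{3.2}$$

*then $d_{k+1}\le Cd_{k-1}d_k$. In particular, exact solves give Q-superlinear convergence.*

*(b) If, for a fixed $\nu>0$, every step satisfies $\gamma_{n+j}\le-\nu\Psi$ for some $j\in I$, then $d_{k+1}\le Cd_k^2$.*

*(c) If $f$ is a polynomial of degree at most two, all $m$ constraints are affine with linearly independent gradients, and the solves are exact, then $d_{k+1}\le Cd_k^2$.*

Proof: Concavity gives $g_j(x^+)\le g_j(x)+\nabla g_j(x)^T\Delta x$. Using (2.2), (2.3) and $t_j^*=g_j(x^*)$, we obtain

$$Cd^+\ \ge\ t_j^+-g_j(x^+)\ \ge\ \begin{cases}t_j\big(1+q_j/(2u_j)\big)^2-\gamma_{n+j},&j\in I,\\ q_j^2/(4t_j),&j\notin I.\end{cases}\tag{3.3}$$

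(a) For $j\in I$ the right-hand side is at least $(1-\theta)t_j/2$ near $z^*$. Therefore

$$s_j\le Cd^+\quad(j\in I),\qquad q_j^2\le Cd^+\quad(j\notin I).\tag{3.4}$$

In both cases $s_j^+\le Cs_jq_j^2\le Cd\,d^+$. Since $d_k\le Cd_{k-1}$, it follows that

$$d_{k+1}\le C(d_k^2+\|s_k\|)\le Cd_{k-1}d_k.$$

(b) Now (3.3) gives $\Psi\le Cd^+$, so $e_{k-1}\le Cd_k$. By (3.1), $d_{k+1}\le Ce_k\le Ce_{k-1}^2\le Cd_k^2$.

(c) The first block of (2.1) and the update (2.3) give

$$\nabla_xL(x^+,u^+)=-\sum_{j\in I}\frac{q_j^2}{4u_j}\nabla g_j+\sum_{j\notin I}(u_j-u_j^+)\nabla g_j.$$

The left-hand side is $O(d^+)$, and by linear independence so is each coefficient. Hence $q_j^2\le Cd^+$ for $j\in I$ and $s_j\le Cd^+$ for $j\notin I$. With (3.4) we get $\|s^+\|\le C(d^+)^2$, and (3.1) gives the claim. ∎

**Remarks:** (i) The test (3.2) uses only the residual that Step 2 already computes. To obtain (b), subtract $\Psi$ from one constraint entry of $b$ and solve the shifted system to a residual norm below $\Psi/2$. Then $\|\gamma\|<2\Psi$ and $\gamma_{n+j}\le-\Psi/2$. The shift works by excluding unusually accurate iterates; we do not claim that it saves iterations.

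(ii) A3 cannot be dropped from (a). Take $f=x^4/2$, $g=x^2-1$ and $z^*=(1,1,0)$. If $u=x^2$, the exact step is

$$q=2x\Delta x,\qquad \Delta x=-\frac{x(x^2+t-1)}{2(x^2+t)}.$$

Hence $u^+=(x^+)^2$. Writing $t=y^2$ and $\zeta=x+iy$, with a suitable sign of $y^+$, we get $\zeta^+=(\zeta+1/\zeta)/2$. The classical solution of this recursion is $\zeta_k=(1+\omega_k)/(1-\omega_k)$ with $\omega_k=\omega_0^{2^k}$.

Fix a small $|\omega_0|$ and let $\arg\omega_0=\frac\pi2\sum_l2^{-k_l}$. If the integers $k_l\ge1$ grow fast enough, then $|\mathrm{Re}\,\omega_k|\le|\omega_k|^2$ for every $k=k_l$. At these indices $d_k$ and $d_{k+1}$ both have exact order $|\omega_k|^2$, and $d_{k+2}$ has exact order $|\omega_k|^4$.

## 4. Lower Bounds for Truncated Solutions

Both examples in this section have the form

$$\text{minimize } F(x)/4\quad\text{subject to } x/4\ge0,\tag{4.1}$$

where $x\in R$, $F''$ is Lipschitz continuous and $F'(0)>0$. Then A1–A3 hold at $z^*=(0,F'(0),0)$.

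We describe points by $(x,u,\tau)$ with $\tau=4t$, but still measure $d$ in $(x,u,t)$. With $h=F''(x)$ and $\rho=\tau/u$,

$$4Q=\begin{pmatrix}-h&1\\1&\rho\end{pmatrix},\qquad 4b=\begin{pmatrix}\beta_1\\\beta_2\end{pmatrix}=\begin{pmatrix}F'(x)-u\\-(x+\tau)\end{pmatrix},\qquad\tau^+=\tau\Big(\frac q{2u}\Big)^2.\tag{4.2}$$

### 4.1 A linear program

For $F(x)=x$, exact solves converge Q-quadratically by Theorem 3.2(c).

**Theorem 4.1.** *Let $F(x)=x$. For every residual rule there are starting points arbitrarily near $z^*$, and acceptable steps satisfying (3.2) with $\theta=1$, such that $z_k\to z^*$ and $d_{k+1}\ge2d_k>0$ for all even $k$.*

Proof: Here $4\gamma=(u+q-1,\ x^++\tau(1+q/u))$. We alternate two kinds of steps.

The exact step takes $(0,1+\mu,\tau)$ to

$$\Big(-\frac\tau{1+\mu},\ \ 1+\frac{\mu^2}{4(1+\mu)},\ \ \frac{\tau\mu^2}{4(1+\mu)^2}\Big).\tag{4.3}$$

A *reset* starts from a point with $1<u<2$ and $\tau>0$. It has a parameter $\mu\in(0,u-1)$ and uses $\Delta x=-x$, $q=2\sqrt{u(1+\mu)}-2u$. It leads to

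$$\Big(0,\ \ 1+\mu,\ \ \tau\big(1-\sqrt{(1+\mu)/u}\,\big)^2\Big).\tag{4.4}$$

Since $-2(u-1)<q<0$, every reset satisfies, whatever its parameter,

$$4\|\gamma\|\le u-1+\tau,\qquad \gamma_{n+1}<t.\tag{4.5}$$

Fix a small $\tau_0>0$ and start at $(0,1+\mu_0,\tau_0)$. Take the exact step for even $k$ and a reset for odd $k$. The even iterates then have the form $(0,1+\mu_k,\tau_k)$, and we choose $\mu_0,\mu_2,\dots$ in turn.

Let $k$ be even, keep the earlier iterates fixed, and let $\mu_k\downarrow0$. By (4.4), or by the choice of $\tau_0$, the number $\tau_k$ tends to some $\bar\tau>0$. By (4.3),

$$z_k\to(0,1,\bar\tau),\qquad z_{k+1}\to(-\bar\tau,1,0).$$

Thus $d_{k+1}/d_k\to4$, and both $\|b_k\|$ and $\|b_{k+1}\|$ tend to $\bar\tau/4$. By (2.4), $\eta_{k+1}$ stays bounded away from zero. The bound (4.5) for a reset from $z_{k+1}$ tends to zero.

We can therefore fix $\mu_k>0$ so that $d_{k+1}\ge2d_k$ and every reset from $z_{k+1}$ is acceptable. This leaves $\mu_{k+2}$ free, and the induction continues. Lemma 3.1 keeps the iterates near $z^*$ and gives convergence. ∎

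In particular, the restriction $\theta<1$ in Theorem 3.2(a) is sharp.

### 4.2 Conjugate gradient steps

In Theorem 4.1 we chose the residuals. We now let the solver of [8] produce them. Conjugate gradients are applied to $Q^TQp=Q^Tb$, started at zero and stopped at the first acceptable iterate. The columns of $Q$ are either left unscaled or normalized to unit length.

The first nonzero iterate is

$$p=\alpha\,\Sigma\,(4Q)(4b),\qquad\Sigma=\mathrm{Id}\quad\text{or}\quad\Sigma=\mathrm{diag}\Big(\frac1{1+h^2},\frac1{1+\rho^2}\Big),\tag{4.6}$$

where $\alpha>0$ minimizes $\|Qp-b\|$. Fix either choice of $\Sigma$, and let $G$ be the map $z\mapsto z^+$ given by (4.6). It is continuous at points near $z^*$ with $b\ne0$. Since

$$(4Q)^2=\begin{pmatrix}1+h^2&\rho-h\\\rho-h&1+\rho^2\end{pmatrix},\tag{4.7}$$

the iterate (4.6) is the exact solution whenever $h=\rho$.

We now define the objective function. For $l\ge l_0$, with $l_0$ large, put $\xi_l=2^{-l}$ and

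$$\begin{aligned}a_l&=\frac{1/4-8\xi_l^2}{1+256\xi_l^2}=\tfrac14-72\xi_l^2+O(\xi_l^4),\\ \delta_l&=16\xi_la_l=4\xi_l+O(\xi_l^3),\\ \lambda_l&=\sqrt{a_l}-a_l=\tfrac14-72^2\xi_l^4+O(\xi_l^6).\end{aligned}$$

Let $F(0)=0$ and $F'(0)=1/4$. Put $F''(x)=16x$ for $x\ge0$ and $F''(x)=-\delta_{l_0}-x$ for $x\le-\delta_{l_0}$. On $[-\delta_l,-\delta_{l+1}]$ let $F''$ be the symmetric tent function that vanishes at the endpoints and has integral $\lambda_{l+1}-\lambda_l>0$. Its slopes are

$$\pm\kappa_l,\qquad\kappa_l=\frac{4(\lambda_{l+1}-\lambda_l)}{(\delta_l-\delta_{l+1})^2}=O(\xi_l^2).$$

Thus $F$ is strictly convex, $F''$ is Lipschitz continuous, $F'(-\delta_l)=\lambda_l$ and $F''(-\delta_l)=0$.

Consider the points

$$S_l=(\xi_l,a_l,\delta_l),\qquad T_l=(-\delta_l,a_l,0).$$

At both points $h=\rho$, so (4.6) has zero residual. At $S_l$ the definition of $a_l$ gives $\beta_1+\rho\beta_2=0$. Hence $q=0$ and $G(S_l)=T_l$. At $T_l$ we have $\Delta x=\delta_l$, $q=\lambda_l-a_l$ and $u^+=(a_l+\lambda_l)^2/(4a_l)=1/4$. Hence $G(T_l)=z^*$.

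**Lemma 4.2.** *Let $l$ be large.*

*(a) The image under $G$ of any neighbourhood of $S_l$ contains all points sufficiently near $T_l$ with $\tau\ge0$.*

*(b) The image under $G$ of any neighbourhood of $T_l$ in $\{\tau\ge0\}$ contains all points sufficiently near $z^*$ with $x>0$ and $\tau>0$.*

Proof: (a) The map $(x,u,\tau)\mapsto(x^+,u^+,\sqrt\tau\,q/(2u))$ is smooth near $S_l$, and $\tau^+$ is the square of its last component. It suffices to show that its derivative at $S_l$ is nonsingular.

By (4.6), $q$ is a smooth positive multiple of

$$\chi=\beta_1+\rho\beta_2=F'(x)-u-\tau(x+\tau)/u.$$

At $S_l$ we have $\chi=0$, $\chi_x=h-\rho=0$ and $\chi_\tau\ne0$. On the surface $\chi=0$ the step is $(\Delta x,0)$, where $\Delta x=(\beta_2-h\beta_1)/(1+h^2)$ minimizes the residual. On this surface, therefore,

$$u^+=u,\qquad x^+=-\tau+\frac{(x+\tau)h(h-\rho)}{1+h^2}.\tag{4.8}$$

Let $(\dot x,\dot u,\dot\tau)$ lie in the kernel of the derivative. The last component shows that this vector is tangent to the surface. The first equation in (4.8) gives $\dot u=0$, and tangency then gives $\dot\tau=0$. The second equation gives $16(x+\tau)h\dot x/(1+h^2)=0$, so $\dot x=0$.

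(b) Replace $F$ by the cubic that agrees with it immediately to the right of $-\delta_l$, so that $h=\kappa_l(x+\delta_l)$. The resulting map $\tilde G$ is smooth in a full neighbourhood of $T_l$.

Since $\Sigma=\mathrm{Id}+O(h^2+\rho^2)$, formula (4.7) gives

$$\alpha=1+\frac{2(h-\rho)\beta_1\beta_2}{\beta_1^2+\beta_2^2}+O(h^2+\rho^2).$$

Inserting this in (4.6), we obtain

$$x^+=c_1h-c_2\tau+O(h^2+\tau^2),\qquad c_1=\frac{\beta_1(\beta_2^2-\beta_1^2)}{\beta_1^2+\beta_2^2},\quad c_2=1+\frac{2\beta_1\beta_2^2}{u(\beta_1^2+\beta_2^2)}.\tag{4.9}$$

At $T_l$ we have $0<\beta_1=\lambda_l-a_l<\beta_2=\delta_l$. So $c_1$ and $c_2$ have positive lower bounds near $T_l$.

The derivatives at $T_l$ satisfy

$$\frac{\partial\tau^+}{\partial x}=\frac{\partial\tau^+}{\partial u}=\frac{\partial x^+}{\partial u}=0,$$

$$\frac{\partial\tau^+}{\partial\tau}=\frac{\beta_1^2}{4a_l^2},\qquad\frac{\partial x^+}{\partial x}=c_1\kappa_l,\qquad\frac{\partial u^+}{\partial u}=\frac{a_l^2-\lambda_l^2}{4a_l^2}.$$

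In the order $(\tau,x,u)$ the Jacobian is triangular with nonzero diagonal. Hence $\tilde G$ maps small neighbourhoods of $T_l$ onto neighbourhoods of $z^*$.

Suppose that an image point has $x^+>0$ and $\tau^+>0$. Its preimage has $\tau>0$ by (4.2). It also has $h>0$, since otherwise (4.9) would give $x^+<0$. Thus the preimage lies where $\tilde G=G$. ∎

**Theorem 4.3.** *Consider (4.1) with the strictly convex function $F$ above, and let Step 2 use the conjugate gradient method as described. For every residual rule there are starting points arbitrarily near $z^*$ such that $z_k\to z^*$ and $d_{k+1}\ge2d_k>0$ for all even $k$.*

Proof: Up to terms of order $\xi_l^2$, the triple $(d,\|b\|,2\Psi)$ equals $(\sqrt2\,\xi_l,\ 5\xi_l/4,\ \xi_l)$ at $S_l$ and $(4\xi_l,\ \xi_l,\ 0)$ at $T_l$.

We choose compact sets $U_0,U_1,U_2,\dots$ in turn. They are neighbourhoods, within $\{\tau\ge0\}$, of centres $S_{l_1},T_{l_1},S_{l_2},T_{l_2},\dots$, where $l_1<l_2<\cdots$ and $l_1$ is as large as we please. Let $\sigma_k$ be half the value of $\|b\|$ at the centre of $U_k$. We require:

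1. $U_{k+1}\subset G(U_k)$.
2. On $U_k$ we have $\|b\|\ge\sigma_k$ and $\|b\|>2\Psi$.
3. On $U_k$ the residual of (4.6) has norm less than $\psi_k(\min_{i\le k}\sigma_i)$.
4. On the set centred at $S_l$ we have $x>0$, $\tau>0$ and $d<3\xi_l/2$. On the set centred at $T_l$ we have $d>3\xi_l$.

Conditions 2–4 hold on every sufficiently small neighbourhood of the centre, by continuity and because the residual vanishes there. For even $k$, condition 1 can be met by Lemma 4.2(a). For odd $k$ it can be met by Lemma 4.2(b), if the next index $l$ is large enough.

By condition 1, the sets $\{z\in U_0:G^i(z)\in U_i\text{ for all }i\le k\}$ are nonempty. They are compact and nested, so they have a common point $z_0$.

Along the orbit of $z_0$, condition 2 and (2.4) show that $p=0$ is not acceptable. Conditions 2 and 3 show that (4.6) is acceptable. The orbit is therefore the run of Algorithm 1. Condition 4 gives $d_{k+1}\ge2d_k>0$ for even $k$, and Lemma 3.1 gives convergence. ∎

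**Remark:** In [8] a column is normalized only if its norm exceeds a fixed constant, and damping is added if $Q$ appears nearly singular. Along our runs both column norms are slightly above $1/4$, so both columns are treated alike. The singular values of $Q$ are near $1/4$, so no damping is called for.

## 5. A Lower Bound for Exact Solutions

We now apply Algorithm 1 with exact solves to the linear program

$$\text{minimize } x\quad\text{subject to } x\ge0,\quad 1+x\ge0.\tag{5.1}$$

Here $x^*=0$, $u^*=(1,0)$, $t^*=(0,1)$, and A1–A3 hold. By Theorem 3.2(c), a linear program with a single nonconstant constraint could not serve.

Near $z^*$ we represent $(u,t)$ by a small vector $w=(\alpha,\beta,v,y)$ through

$$u_1=(1+\alpha)^2,\qquad t_2=(1+\beta)^2,\qquad u_2=v^2,\qquad t_1=\frac{y^2u_1}{1-u_2}.$$

Step 2 gives $q_1=1-u_1-u_2$, $x^+=-y^2$ and $q_2=1-y^2-t_2$. By (2.3), the next iterate is represented by $w^+=N(w)$, where

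$$\begin{aligned}\alpha^+&=\frac{\alpha^2-v^2}{2(1+\alpha)},&\beta^+&=\frac{\beta^2-y^2}{2(1+\beta)},\\ v^+&=v\,\frac{\beta-\beta^+}{1+\beta},& y^+&=y\,\frac{\alpha-\alpha^+}{1+\alpha^+}\sqrt{\frac{1-(v^+)^2}{1-v^2}}.\end{aligned}\tag{5.2}$$

Thus $N(w)=N_2(w)+O(\|w\|^3)$, with

$$N_2(w)=\Big(\frac{\alpha^2-v^2}2,\ \frac{\beta^2-y^2}2,\ v\beta,\ y\alpha\Big),\qquad\det N_2'(w)=\alpha^2\beta^2-v^2y^2.$$

The map $N$ sends the ray of points $(-\delta,0,\delta,0)$ to zero. Suitable points near this ray take one very fast step and then a slow one. We shall return them to the ray by way of the repelling direction $(1,1,0,0)$. This use of a repelling fixed point is in the spirit of Marotto's snap-back repellers [7].

For $\alpha\ne0$, describe the direction of $w$ by $[w]=(\beta/\alpha-1,\ v/\alpha,\ y/\alpha)$. The ray has direction $\vartheta=(-1,-1,0)$. On directions near $0$, the map $N_2$ induces

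$$\Phi(\omega)=\Big(\frac{(1+\omega_1)^2-\omega_3^2}{1-\omega_2^2}-1,\ \ \frac{2\omega_2(1+\omega_1)}{1-\omega_2^2},\ \ \frac{2\omega_3}{1-\omega_2^2}\Big).$$

This map is analytic, with $\Phi(0)=0$ and $\Phi'(0)=2\,\mathrm{Id}$. For such a map, Poincaré's linearization theorem [1, Chapter 5] gives an analytic $\Lambda$ near $0$ with

$$\Lambda(0)=0,\qquad\Lambda'(0)=\mathrm{Id},\qquad\Phi(\Lambda(\omega))=\Lambda(2\omega).$$

Fix $R>0$ so that $\Lambda$ is a diffeomorphism with $\|\Lambda\|\le1/2$ on $\|\omega\|\le4R$, and so that the identity holds for $\|\omega\|\le2R$. For $\|\omega\|\le R$ we have $\Lambda(\omega)=\lim_K\Phi^K(2^{-K}\omega)$. Since $\Phi$ preserves the plane $\omega_2=0$, so does $\Lambda$.

Let $\hat w(\omega)$ be the vector with first coordinate $1$ and direction $\Lambda(\omega)$.

**Lemma 5.1.** *There are an integer $M\ge1$ and a closed ball $B\subset\{\|\omega\|<R,\ \omega_2\ne0\}$ with the following properties. For $\omega\in B$, the first coordinate of $N_2^M(\hat w(\omega))$ is negative. The map $\Theta(\omega)=[N_2^M(\hat w(\omega))]$ is a homeomorphism of $B$ onto a neighbourhood of $\vartheta$.*

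Proof: We construct a sequence with $N_2(w^{(i+1)})=w^{(i)}$. It begins with

$$w^{(0)}=(-2,0,2,0),\quad w^{(1)}=(0,1,2,1),\quad w^{(2)}=\big(\sqrt{3/2},\sqrt{8/3},\sqrt{3/2},\sqrt{2/3}\big).$$

The determinant of $N_2'$ is $-4$ at $w^{(1)}$ and $3$ at $w^{(2)}$.

Suppose that $w^{(i)}=(\alpha,\beta,v,y)$ has positive entries and $\alpha,\beta\ge1$. The equations

$$X=2\alpha+v^2/Y,\qquad Y=2\beta+y^2/X$$

have a positive solution, because eliminating $Y$ gives a continuous self-map of $[2\alpha,\ 2\alpha+v^2/(2\beta)]$. Put

$$w^{(i+1)}=(\alpha',\beta',v',y')=\big(\sqrt X,\ \sqrt Y,\ v/\sqrt Y,\ y/\sqrt X\big).$$

This is a preimage of $w^{(i)}$. It satisfies $\alpha'>v'>0$ and $\beta'>y'>0$, so the determinant there is positive.

Since $\alpha',\beta'\ge\sqrt2$, the last two coordinates of $w^{(i)}$ tend to zero. Moreover,

$$|\alpha'-2|=\frac{|2(\alpha-2)+v'^2|}{\alpha'+2}\le\tfrac23|\alpha-2|+\tfrac13v'^2,$$

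and the analogous bound holds for $\beta'$. Hence $w^{(i)}\to(2,2,0,0)$.

For large $M$, therefore, $[w^{(M)}]=\Lambda(\omega^*)$ with $\|\omega^*\|<R$. The third coordinate of $w^{(M)}$ is nonzero, so $\omega_2^*\ne0$. The homogeneous map $N_2^M$ has a nonsingular derivative at $w^{(M)}$ and sends this point to $w^{(0)}$. It thus induces a local diffeomorphism of directions, and a small ball $B$ about $\omega^*$ has the stated properties. ∎

**Lemma 5.2.** *Let $\Delta\subset(0,1/2]$ be compact. For large $K$ put $r=2^{-K}$ and $K'=K+2+M$. There is a point $w_0$, depending continuously on $(\delta,\omega)\in\Delta\times B$, whose orbit $w_k=N^k(w_0)$ has the following properties. The constants may depend on $\Delta$, but not on $K$, $\delta$ or $\omega$.*

*(a) $\alpha_0=-\delta$, $v_0y_0\ne0$ and $[w_0]=\vartheta+O(r)$.*

*(b) The corresponding errors satisfy $0<d_1\le Cr^2$ and $d_2\ge r^2/C$.*

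*(c) $w_1,\dots,w_{K'}=O(r)$, $\alpha_{K'}<0$ and $[w_{K'}]=\Theta(\omega)+O(r)$.*

Proof: Put $\sigma=-r\omega_2/2$, which has exact order $r$, and put $\kappa=\omega_3/\omega_2-1/2$. Define

$$\begin{aligned}\alpha_0&=-\delta,&\beta_0&=\frac{\sigma/\delta+\sigma^2/2}{1-\sigma/\delta},\\ v_0&=\sqrt{\delta^2-2(1-\delta)\kappa\sigma^2},& y_0&=-\frac{\sqrt{1-\delta^2}}{\delta}\,\sigma\Big(1+\frac{r\omega_1}2\Big).\end{aligned}$$

Then (a) holds.

We have $\beta_0^2-y_0^2=\sigma^2+O(r^3)$ and $\beta_0-\sigma^2/2=(1+\beta_0)\sigma/\delta$. So (5.2) gives

$$\alpha_1=\kappa\sigma^2,\quad\beta_1=\frac{\sigma^2}2+O(r^3),\quad v_1=\sigma+O(r^3),\quad y_1=\sigma\Big(1+\frac{r\omega_1}2\Big)+O(r^3).$$

The error $z_1-z^*$ involves $v_1$ and $y_1$ only through their squares, and $x_1=-y_0^2\ne0$. Hence $0<d_1\le Cr^2$. Also $d_2\ge|x_2|=y_1^2\ge r^2/C$. This proves (b).

A second application of (5.2) gives

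$$\begin{aligned}\alpha_2&=-\frac{\sigma^2}2\big(1+O(r^2)\big),&\beta_2&=-\frac{\sigma^2}2\big(1+r\omega_1+O(r^2)\big),\\ v_2&=\sigma^3+O(r^4),& y_2&=\frac{\omega_3}{\omega_2}\sigma^3+O(r^4).\end{aligned}$$

Therefore $[w_2]=r\omega+O(r^2)$.

Put $\zeta_k=\Lambda^{-1}([w_k])$ for $k\ge2$. As long as $\|\zeta_k\|\le R$ and $\alpha_k$ is small and nonzero, the relation $N=N_2+O(\|w\|^3)$ gives

$$0<\alpha_{k+1}\le\alpha_k^2,\qquad\zeta_{k+1}=2\zeta_k+O(|\alpha_k|).$$

These $|\alpha_k|$ have sum $O(r^2)$. By induction, with a constant independent of $i$,

$$\zeta_{2+i}=2^i\big(r\omega+O(r^2)\big),\qquad0\le i\le K.$$

For large $K$ these points do remain in the ball of radius $R$, because $B$ lies in its interior. In particular, $w_{K+2}=\alpha_{K+2}\big(\hat w(\omega)+O(r)\big)$.

Finally, $N^M(w)=N_2^M(w)+O(\|w\|^{2^M+1})$, so

$$w_{K'}=\alpha_{K+2}^{2^M}\big(N_2^M(\hat w(\omega))+O(r)\big).$$

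Lemma 5.1 now gives (c). ∎

**Theorem 5.3.** *Let $\phi:(0,\infty)\to(0,\infty)$ satisfy $\phi(d)/d\to0$ as $d\to0$. There are starting points arbitrarily near $z^*$ from which Algorithm 1 with exact solves, applied to (5.1), converges to $z^*$ without terminating and has $d_{k+1}>\phi(d_k)$ for infinitely many $k$.*

Proof: Call the orbit $w_0,\dots,w_{K'}$ of Lemma 5.2 a *passage* with data $(K,\delta,\omega)$. We shall join infinitely many passages end to end. Choose $\varrho>0$ so that $\Theta(B)$ contains the closed ball of radius $2\varrho$ about $\vartheta$.

Fix a small $\delta_1>0$ and put $\Delta_1=\{\delta_1\}$. Given a compact set $\Delta_l\subset(0,\delta_1]$, choose $K_l$ so large that the following hold for all $(\delta,\omega)\in\Delta_l\times B$:

1. The two $O(r)$ terms for the directions in (a) and (c) have norm at most $\varrho$.
2. The first point of the passage has norm at most $2\delta_1$, and the later points have norm at most $\delta_1$.
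3. $d_2>\phi(d_1)$.

Condition 3 can be met by (b), since $d_2/d_1$ is bounded below while $d_1\to0$ as $K\to\infty$. Let $\Delta_{l+1}$ be the set of the values $-\alpha_{K'}$ of these passages. It is a compact subset of $(0,\delta_1]$.

Now take any sequence $(\omega^l)\in B^{\mathbb N}$. Let $W_l$ and $W_l'$ be the first and last points of the passage with data $(K_l,\delta_l,\omega^l)$. Here $\delta_{l+1}\in\Delta_{l+1}$ is defined recursively as minus the first coordinate of $W_l'$. Put

$$\tilde\omega^l=\Theta^{-1}\big(\Theta(\omega^l)-[W_l']+[W_{l+1}]\big).$$

By condition 1, the argument of $\Theta^{-1}$ is within $2\varrho$ of $\vartheta$. So $\tilde\omega^l\in B$ is defined, and it depends continuously on $\omega^1,\dots,\omega^{l+1}$.

We have obtained a continuous self-map of $B^{\mathbb N}$, which is convex and compact in the product topology. By the Schauder–Tychonoff theorem it has a fixed point. There $W_l'$ and $W_{l+1}$ have the same direction and the same first coordinate, so they are equal for every $l$.

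The passages thus form one infinite orbit of $N$. By condition 2 it stays where $N$ represents Algorithm 1. Take $x_0=0$; the initial multipliers and slacks are positive by (a). The run does not terminate, because every $W_l$ is nonzero. It converges by Lemma 3.1, and condition 3 supplies one slow step in each passage. ∎

A function $\phi$ that equals $d/|\log d|$ near zero gives a run of Q-order exactly one. By Theorem 3.2(a), this run is still Q-superlinear.

All the runs in Sections 4 and 5 remain R-quadratic, in agreement with [8]. Their starting points are specially constructed, and we do not claim that they form a set of positive measure. The objective in Theorem 4.3 has only the smoothness required by A1. We do not know whether conjugate gradient steps can behave in the same way on a linear program.
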